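\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The generalized $\beta$-Gaussian ensemble:\\ an elementary proof of the limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $\beta$-ensemble with weight $|x|^{2\mu_n}e^{-nx^2}$, where $\beta>0$ is fixed, $\mu_n\ge0$ and $\mu_n/n\to c<\infty$. A theorem of Bouali states that its mean eigenvalue distribution converges to an explicit equilibrium measure, and gives the energy of that measure. We give a short self-contained proof. Writing the measure as an average of arcsine laws gives its potential and its energy. One inequality, obtained by counting charges in intervals, then gives both its minimality and the convergence.
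\end{abstract}

\section{Introduction}

The Gaussian $\beta$-ensemble extends to every $\beta>0$ the eigenvalue laws of the GOE, GUE and GSE, and its density of eigenvalues tends to the Wigner semicircle. Placing a charge $\mu_n\geq0$ at the origin produces the generalized ensemble
\begin{equation}\label{P}
\mathbb P_n(d\lambda)=\frac1{Z_n}\,e^{-n\sum_{i}\lambda_i^2}\prod_{i=1}^n|\lambda_i|^{2\mu_n}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,d\lambda_1\cdots d\lambda_n .
\end{equation}
When $\mu_n/n\to c<\infty$, Bouali \cite[Theorem 4.1]{B} identified the limit of the mean eigenvalue distribution as an equilibrium measure $\nu_{\beta,c}$, carried by two intervals if $c>0$, and found its energy. His proof uses the general theory of equilibrium measures, boundary values of the Cauchy transform, weighted Fekete points and two compactness arguments. The energy is extracted by Stirling's formula from the exact value of $Z_n$ at $\beta=2$, where \eqref{P} is the Gaussian Penner model \cite{AMM}.

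There are two other general approaches to such limits. The first is through large deviation principles, now available for singular and varying potentials \cite{DLR,G1,WZ}. It rests on tightness and lower semicontinuity in spaces of measures. The second is through concentration inequalities \cite{MM,CHM,G2}, proved for a fixed regular potential. It rests on the existence theory of the equilibrium measure, a smoothing of the empirical measure, and a transport inequality. With either approach, $\nu_{\beta,c}$ and its energy still have to be determined.

The proof given here uses none of these tools. Apart from calculus, it needs only Jensen's inequality and the classical integral \eqref{arcsine}. It has two main points.
\begin{itemize}
\item If the logarithm is replaced near $0$ by a tangent line, the energy of a neutral charge becomes an integral of squares of charges of intervals. It is then visibly positive, and it controls the distribution function directly. This applies to the empirical measure as it stands, so the singularity of the potential and its dependence on $n$ require no separate treatment.
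\item In the variable $t^2$, the measure $\nu_{\beta,c}$ is a uniform average of arcsine laws. This one formula gives its mass, its potential and its energy, for all $\beta>0$ and $c\geq0$.
\end{itemize}

The closest earlier work is that of Ma\"{\i}da and Maurel-Segala \cite{MM}, its sequels \cite{CHM,G2}, and Rougerie \cite[Section 2.4]{R}, who also truncates the kernel. We take from them the plan of combining a deterministic lower bound on the energy with Jensen's lower bound on $Z_n$. The expansion around the equilibrium measure is the splitting of Sandier and Serfaty; see \cite{S}. The two devices above also have classical origins. The interval formula is P\'olya's decomposition of a convex kernel into triangle functions (see \cite{HS} for decompositions of this kind), and gives a truncated Douglas integral. Bounding discrepancy by energy is an idea going back to Kleiner; see \cite{P} for related estimates. The average of arcsine laws is an instance of the representation of Buyarov and Rakhmanov \cite{BR}. Our contribution is the short proof obtained by combining these ideas. No result of the papers cited is used in it.

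Section 2 contains the two facts we need on the logarithmic kernel, and Section 3 the basic inequality. In Section 4 we state the theorem and compute the potential and the energy of $\nu_{\beta,c}$. The convergence is proved in Section 5.

\section{Logarithmic potential}

Put $\ell(x)=\log\frac1{|x|}$. The potential of a measure $\nu$ is $U^\nu=\ell*\nu$. If $\nu$ has a bounded density and compact support, then $|U^\nu(x)|\le \mathrm{const}\,(1+|x|)$.

The potential of the arcsine law is given by the classical formula
\begin{equation}\label{arcsine}
\frac1\pi\int_0^\pi\log|w-\cos\theta|\,d\theta=-\log2+\arcosh\max(1,|w|),\qquad w\in\R .
\end{equation}
Indeed, write $2w=z+1/z$ with $|z|\ge1$. Then $2z(w-\cos\theta)=(z-e^{i\theta})(z-e^{-i\theta})$, and the mean of $\log|z-e^{i\theta}|$ over the circle is $\log|z|$.

For $\e>0$, replace $\ell$ on $[-\e,\e]$ by its tangents at $\pm\e$:
$$
\ell_\e(x)=\begin{cases}\ell(x)&\text{if }|x|\ge\e,\\ \log\frac1\e+1-\frac{|x|}\e&\text{if }|x|<\e.\end{cases}
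$$
Then
\begin{equation}\label{trunc}
\ell_\e\le\ell,\qquad\int_\R(\ell-\ell_\e)\,dx=\e,\qquad
\ell_\e(0)-\ell_\e(x)=\int_\e^\infty\min(r,|x|)\,\frac{dr}{r^2}.
\end{equation}
We write $d(\sigma,\nu)=\sup_x|\sigma((-\infty,x])-\nu((-\infty,x])|$ for the Kolmogorov distance.

\begin{lemma}\label{intervals}
Let $\nu$ be a probability measure on $[-b,b]$ with density at most $M$. Let $\sigma$ be a probability measure on $\R$ with finite first moment, and $\tau=\sigma-\nu$. For $0<\e\le1$,
$$
\iint\ell_\e(x-y)\,\tau(dx)\tau(dy)=\iint_{v-u>\e}\frac{\tau((u,v])^2}{(v-u)^2}\,du\,dv\ \ge\ \frac{d(\sigma,\nu)^3}{8M(2b+1)} .
$$
\end{lemma}

\begin{proof}
The set of $u$ such that $(u,u+r]$ contains exactly one of the points $x,y$ has length $2\min(r,|x-y|)$. Hence, by \eqref{trunc},
$$
\ell_\e(x-y)=\ell_\e(0)-\frac12\iint_{v-u>\e}\big(\one_{(u,v]}(x)-\one_{(u,v]}(y)\big)^2\frac{du\,dv}{(v-u)^2}.
$$
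Integrate against $\tau(dx)\tau(dy)$; Fubini's theorem applies because the first moments are finite. As $\tau(\R)=0$, only the cross term of the square survives. This is the equality.

Let $F(x)=\tau((-\infty,x])$, and suppose that $F(x_0)\ge\delta>0$. Since $F$ is nondecreasing on $(-\infty,-b]$, we may assume $x_0\ge-b$. The bound on the density gives $F\ge\delta/2$ on $I=[x_0,x_0+\frac\delta{2M}]$, whereas $F\le0$ on $[b,\infty)$. Thus $I\subset[-b,b]$, and the double integral is at least
$$
\int_Idu\int_{b+1}^\infty\frac{\delta^2/4}{(v-u)^2}\,dv\ \ge\ \frac{\delta^3}{8M(2b+1)} .
$$
If $F(x_0)\le-\delta$, the same argument applies with left and right exchanged.
\end{proof}

\section{Equilibrium measure: a basic inequality}

Fix $\beta>0$ and a Borel function $Q:\R\to(-\infty,+\infty]$ such that $Q(x)-|x|$ is bounded below. The energy of a probability measure $\sigma$ is
\begin{equation}\label{energy}
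E(\sigma)=\frac\beta2\iint\ell(x-y)\,\sigma(dx)\sigma(dy)+\int Q\,d\sigma ,
\end{equation}
with the usual convention $E(\sigma)=+\infty$ if $\int Q\,d\sigma=+\infty$. An equilibrium measure is a minimizer of $E$. We denote by $E^\e$ the same expression with $\ell_\e$ in place of $\ell$.

\begin{proposition}\label{basic}
Let $\nu$ be a probability measure on $[-b,b]$ with density at most $M$. Suppose that
\begin{equation}\label{EL}
Q+\beta U^\nu=C+\zeta,
\end{equation}
where $C$ is a constant, $\zeta\ge0$ on $\R$, and $\zeta=0$ on the support of $\nu$. Put $\kappa=\frac\beta{16M(2b+1)}$. Then, for $0<\e\le1$ and every probability measure $\sigma$ with $\int Q\,d\sigma<\infty$,
\begin{equation}\label{key}
E^\e(\sigma)\ \ge\ E(\nu)+\int\zeta\,d\sigma+\kappa\,d(\sigma,\nu)^3-\beta M\e .
\end{equation}
In particular, $\nu$ is the unique equilibrium measure.
\end{proposition}

\begin{proof}
Integrating \eqref{EL} against $\nu$ gives
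\begin{equation}\label{robin}
E(\nu)=C-\frac\beta2\int U^\nu d\nu=\frac12\Big(C+\int Q\,d\nu\Big).
\end{equation}
By \eqref{trunc}, $U^\nu-M\e\le\ell_\e*\nu\le U^\nu$. Expanding the left side in Lemma \ref{intervals}, we therefore get
\begin{align*}
\kappa\,d(\sigma,\nu)^3&\le\frac\beta2\iint\ell_\e(x-y)\,\sigma(dx)\sigma(dy)-\beta\int U^\nu d\sigma+\beta M\e+\frac\beta2\int U^\nu d\nu\\
&=E^\e(\sigma)-\int\zeta\,d\sigma-E(\nu)+\beta M\e .
\end{align*}
This is \eqref{key}. Since $E\ge E^\e$, letting $\e\to0$ gives $E(\sigma)\ge E(\nu)+\kappa\,d(\sigma,\nu)^3$.
\end{proof}

\section{Statistics of the generalized Gaussian ensemble}

\subsection{Density of eigenvalues}

Let $L_n=\frac1n\sum_i\delta_{\lambda_i}$, and let $\nu_n=\mathbb E_nL_n$ be its mean under \eqref{P}. For $c\ge0$ put
$$
Q_c(x)=x^2+2c\log\frac1{|x|},
$$
with $Q_0(x)=x^2$. Define $0\le a<b$ by
$$
a^2=\frac\beta2\Big(1+\frac{2c}\beta-\sqrt{1+\frac{4c}\beta}\,\Big),\qquad
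b^2=\frac\beta2\Big(1+\frac{2c}\beta+\sqrt{1+\frac{4c}\beta}\,\Big).
$$
Let $\nu_{\beta,c}$ be the measure on $S=[-b,-a]\cup[a,b]$ with density
$$
f_{\beta,c}(t)=\frac2{\pi\beta|t|}\sqrt{(t^2-a^2)(b^2-t^2)} .
$$
Throughout, $0\log0=0$.

\begin{theorem}[Bouali \cite{B}]\label{main}
Let $\beta>0$, and let $\mu_n\ge0$ satisfy $\mu_n/n\to c<\infty$. Then $\nu_n$ converges weakly to $\nu_{\beta,c}$. This probability measure is the unique minimizer of the energy \eqref{energy} with $Q=Q_c$, and its energy is
$$
E^*_{\beta,c}=\frac{3\beta}8+\frac\beta4\log\frac4\beta+c\Big(\frac32+\log\frac4\beta\Big)+\frac{2c^2}\beta\log\frac{4c}\beta-\Big(\frac{2c^2}\beta+c+\frac\beta8\Big)\log\Big(1+\frac{4c}\beta\Big).
$$
\end{theorem}

\subsection{The equilibrium measure}

Write $\nu=\nu_{\beta,c}$, $Q=Q_c$, $T=\beta/4$, and
$$
B(t)=t-\frac ct=\frac12Q'(t).
$$
Since $ab=c$ and $a^2+b^2=2c+\beta$, we have for all $t\ne0$
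\begin{equation}\label{density}
f_{\beta,c}(t)=\frac2{\pi\beta}\sqrt{(\beta-B(t)^2)_+}\ \le\ M:=\frac2{\pi\sqrt\beta}.
\end{equation}

For $s>0$ put $m_s=c+2s$ and $r_s=2\sqrt{s(c+s)}$, so that $m_s^2-r_s^2=c^2$ and
\begin{equation}\label{square}
(t^2-m_s)^2-r_s^2=t^2\big(B(t)^2-4s\big).
\end{equation}
Let $\omega_s$ be the law of $\pm\sqrt{m_s+r_s\cos\theta}$, with $\theta$ uniform on $[0,\pi]$ and an independent fair sign. By \eqref{square}, its density is $\frac1\pi(4s-B^2)^{-1/2}$ on the set $\{B^2<4s\}$. Integrating in $s$ and comparing with \eqref{density}, we find
\begin{equation}\label{mixture}
\nu=\frac1T\int_0^T\omega_s\,ds .
\end{equation}
In particular $\nu$ is a probability measure.

\begin{proposition}\label{potential}
Let $I_x$ be the interval with endpoints $\sqrt c$ and $|x|$. Then $Q+\beta U^\nu=C+\zeta$, where
$$
C=c-c\log c-\int_0^T\log\big(s(c+s)\big)\,ds,\qquad\zeta(x)=2\int_{I_x}\sqrt{(B(t)^2-\beta)_+}\,dt\ \geq 0 .
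$$
Moreover $\zeta=0$ on $S$, and $\zeta(x)\ge(|x|-b)^2$ for $|x|\ge b$.
\end{proposition}

\begin{proof}
By the symmetry of $\omega_s$ and \eqref{arcsine},
\begin{equation}\label{pots}
2\int\log|x-t|\,\omega_s(dt)=\int\log|x^2-t^2|\,\omega_s(dt)=\log\frac{r_s}2+g_s(x),
\end{equation}
where $g_s(x)=\arcosh\max(1,|x^2-m_s|/r_s)$. Hence, by \eqref{mixture},
$$
\beta U^\nu(x)=-\int_0^T\log\big(s(c+s)\big)\,ds-2\int_0^Tg_s(x)\,ds .
$$
The even continuous function $g_s$ vanishes at $\sqrt c$, and is nondecreasing as $|x|$ moves away from $\sqrt c$. By \eqref{square}, it is zero where $B^2\le4s$, and $|g_s'|=2(B^2-4s)^{-1/2}$ where $B^2>4s$. So $g_s(x)=\int_{I_x}|g_s'|\,dt$, and Tonelli's theorem gives
\begin{align*}
2\int_0^Tg_s(x)\,ds&=\int_{I_x}\int_0^{\min(T,B^2/4)}\frac{4\,ds}{\sqrt{B^2-4s}}\,dt\\
&=2\int_{I_x}\Big(|B|-\sqrt{(B^2-\beta)_+}\Big)\,dt .
\end{align*}
Since $Q(x)=c-c\log c+2\int_{I_x}|B|\,dt$, the identity follows. (If $c>0$ and $x=0$, both of its sides are $+\infty$.)

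For $x\in S$ we have $I_x\subset[a,b]$, where $B^2\le\beta$, so $\zeta(x)=0$. Finally, $B(b)=\sqrt\beta$ and $B'\ge1$, so $B(t)^2-\beta\ge(t-b)^2$ for $t\ge b$. This gives the last assertion.
\end{proof}

By Proposition \ref{basic}, $\nu_{\beta,c}$ is therefore the unique equilibrium measure for $Q_c$.

\subsection{Energy of the equilibrium measure}

We have $\int t^2\,\omega_s(dt)=c+2s$, and \eqref{pots} at $x=0$ reads
$$
\int\log t^2\,\omega_s(dt)=\log\frac{m_s+\sqrt{m_s^2-r_s^2}}2=\log(c+s).
$$
Let $J=\int_0^T\log(c+s)\,ds=(c+T)\log(c+T)-c\log c-T$. By \eqref{mixture} and Proposition \ref{potential},
$$
\int Q\,d\nu=c+T-\frac cTJ,\qquad C=c+T-c\log c-T\log T-J .
$$
By \eqref{robin}, the energy is half the sum of these two numbers:
$$
E(\nu)=(c+T)\Big(\frac32+\log\frac1T\Big)+\frac{c^2}{2T}\log\frac cT-\frac{(c+T)^2}{2T}\log\Big(1+\frac cT\Big).
$$
As $T=\beta/4$, this is $E^*_{\beta,c}$.

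\section{Proof of Theorem \ref{main}}

Only the convergence remains. We compare $L_n$ with the equilibrium measure of parameter $c_n=\mu_n/n$.

\begin{proposition}\label{tail}
Let $\beta>0$, $n\ge1$ and $\mu_n\ge0$. Let $b$ and $\kappa$ be the constants above for the parameter $c_n$, and put $A=M(2b+\sqrt\pi)\,e^{\beta M}(2eb)^{\beta/2}$. For every $\delta>0$,
$$
\mathbb P_n\big(d(L_n,\nu_{\beta,c_n})\ge\delta\big)\le\big(A\,n^{\beta/2}\big)^n\,e^{-\kappa\delta^3n^2}.
$$
\end{proposition}

\begin{proof}
Let $Q$, $\nu$ and $\zeta$ also refer to $c_n$. The density of $\mathbb P_n$ is $e^{-H}/Z_n$, where
$$
H(\lambda)=\frac\beta2\sum_{i\ne j}\ell(\lambda_i-\lambda_j)+n\sum_iQ(\lambda_i).
$$
Since $U^\nu\ge-\log(2b)$ on $[-b,b]$,
$$
\int H\,d\nu^{\otimes n}=n^2E(\nu)-\frac{\beta n}2\int U^\nu d\nu\le n^2E(\nu)+\frac{\beta n}2\log(2b).
$$
The density of $\nu$ is at most $M$, so Jensen's inequality gives
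\begin{equation}\label{Z}
Z_n\ge M^{-n}\int e^{-H}d\nu^{\otimes n}\ge M^{-n}(2b)^{-\beta n/2}e^{-n^2E(\nu)} .
\end{equation}

On the other hand, $\ell\ge\ell_\e$ implies $H\ge n^2E^\e(L_n)-\frac{\beta n}2\ell_\e(0)$. Apply \eqref{key} with $\sigma=L_n$ and $\e=1/n$. Whenever all $\lambda_i\ne0$ and $d(L_n,\nu)\ge\delta$, we obtain
$$
H(\lambda)\ge n^2E(\nu)+n\sum_i\zeta(\lambda_i)+\kappa\delta^3n^2-\beta Mn-\frac{\beta n}2(1+\log n).
$$
By Proposition \ref{potential}, $\int_\R e^{-n\zeta}dx\le2b+\sqrt\pi$. Integrating $e^{-H}$ over these configurations and using \eqref{Z} proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As $c_n\to c$, the constants $A$ and $\kappa$ tend to finite positive limits. The bound in Proposition \ref{tail} therefore tends to $0$ for each $\delta>0$. Since $d\le1$, it follows that $\mathbb E_n\,d(L_n,\nu_{\beta,c_n})\to0$. By \eqref{density} and dominated convergence, $f_{\beta,c_n}\to f_{\beta,c}$ in $L^1(\R)$. Hence
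$$
d(\nu_n,\nu_{\beta,c})\le\mathbb E_n\,d(L_n,\nu_{\beta,c_n})+\|f_{\beta,c_n}-f_{\beta,c}\|_{L^1}\longrightarrow0 .
$$
The distribution functions converge, so $\nu_n\to\nu_{\beta,c}$ weakly.
\end{proof}

Under the hypotheses of the theorem, the bound in Proposition \ref{tail} is summable in $n$. By the Borel--Cantelli lemma, we also have $d(L_n,\nu_{\beta,c})\to0$ almost surely, on any probability space carrying all the ensembles.

\end{document}
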